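# Landmark and IMU Data Fusion: Logarithmic Limits on Systematic Convergence for SLAM with Velocity Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance observers for Simultaneous Localization and Mapping (SLAM) let the designer choose the steady-state error bound freely when all landmarks are visible and measured exactly. This work asks how small the bound can be when the sensor has limited range, its noise is bounded by $\epsilon$, and an inertial measurement unit (IMU) supplies the exact attitude. The map is required to hold still: a settled landmark estimate may move by no more than the bound. The results are worst-case statements about deterministic causal observers, for a large number $n$ of landmarks and small $\epsilon\log n$. A constant velocity bias, with no velocity noise, forces a bound of order $\epsilon\log n$ on a slow comb-shaped survey of a grid, and of order $\epsilon\log n/\log\log n$ on a slow lawnmower survey. With small bounded velocity noise, every preplanned route covering the grid forces order $\epsilon\sqrt{\log n/\log\log n}$. Conversely, a nonlinear observer that never moves a mapped landmark attains $O(\epsilon\log n)$ in three dimensions whenever no long loop is closed. The first lower bound is therefore sharp.

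## I. Introduction

A robot that navigates by the map it is building needs two things from its estimator. What it sees should agree with the map, and the map should stay in place. Both are wanted in real time, with a tolerance that does not depend on the size of the environment.

SLAM estimators include probabilistic filters and smoothers, such as iSAM [2], and geometric nonlinear observers [3], [4]. Prescribed performance functions [5] were applied to SLAM in [6]. Hashim and Eltoukhy [1] combined them with IMU data and an unknown constant velocity bias. In their design the attitude and landmark errors follow shrinking boundaries, a property called systematic convergence. The final width of the boundaries is a free parameter, whatever the number of landmarks. The measurement model of [1] includes landmark noise, but its theorem takes the noise to be zero and every landmark to be visible. Bounded noise is treated in [7], [8], which give error bounds for particular estimators. To our knowledge, no lower bound in terms of map size is known for the width of such boundaries.

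The closest results come from other subjects. In gradient clock synchronization, Fan and Lynch [9] proved that neighboring clocks in a network of diameter $D$ can be forced apart by $\Omega(\log D/\log\log D)$. Tight bounds are in [10], and [11] shows how they depend on changes in the errors. Our lawnmower bound adapts their idea of hiding an error and revealing it one scale at a time. Our observer borrows from [10] the exchange of additive error for slope. Those lower bounds manipulate the timing of each node, and the network evolves along a fixed time axis. Here the velocity error may be one constant, and the robot may explore in any order.

To handle arbitrary orders we use the random-line method developed for the universal traveling salesman problem [12]–[14]. Kravaris [14] obtains the rate $\sqrt{\log n/\log\log n}$ for that problem, and our polygon argument is related to his spiral chains. Repeated bisection, used in the comb example, is a standard device in online embedding [16].

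Assume exact attitude, landmark noise at most $\epsilon$, large $n$, small $\epsilon\log n$, and a map that holds still in the sense of Definition 1. The contributions are as follows.

1) A constant bias, as the only velocity error, forces every deterministic observer to a width $\Omega(\epsilon\log n)$ on a comb route and $\Omega(\epsilon\log n/\log\log n)$ on the lawnmower route. These surveys are slow and the robot yaws. On the comb, an estimator that revises its map and ends with local error $O(\epsilon)$ must move some landmark by $\Omega(\epsilon\sqrt n)$.

2) With velocity noise that accumulates to at most $\epsilon$ per grid step, no planned route escapes. Every route covering the grid, with any attitude history, forces $\Omega(\epsilon\sqrt{\log n/\log\log n})$.

3) A nonlinear observer attains $O(\epsilon\log n)$ for arbitrary landmarks in 3D space when no long loop is closed. This covers both routes in 1).

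The rest of the paper has five sections. Section II gives notation and an inequality for Lipschitz functions. Section III states the problem. Section IV proves the lower bounds, Section V presents the observer, and Section VI concludes.

## II. Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$. The rotation group is $\mathbb{SO}(3)$, and $[\Omega]_\times V=\Omega\times V$. The plane $\mathbb R^2$ is identified with $\mathbb R^2\times\{0\}$. The letters $c$, $C$ and $n_0$ denote positive absolute constants. By McShane's theorem [15], a real $S$-Lipschitz function on a subset of $\mathbb R^2$ has an $S$-Lipschitz extension to $\mathbb R^2$.

Let $\mathcal A$ be a finite set. For each $\sigma\in\{-1,1\}^{\mathcal A}$, let $u_\sigma$ be an $S$-Lipschitz real function on an oriented segment of length $\Lambda$. A subsegment $I=[I^-,I^+]$ is a *probe* with index $\alpha(I)\in\mathcal A$ and gain $c_I$ if switching $\sigma_{\alpha(I)}$ from $-1$ to $1$ increases $u_\sigma(I^+)-u_\sigma(I^-)$ by at least $2c_I$, whatever the other signs are.

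**Lemma 1.** Let finitely many probes be sorted into levels $1,\dots,m$ so that

1. probes of one level have disjoint interiors;
2. each probe either lies inside a given probe of a higher level or misses its interior;
3. no index is used on two levels.

Then $\sum_I c_I\le 2S\Lambda$.

*Proof.* Draw $\sigma$ uniformly and form the Riesz products
$$\rho_k(x)=\prod_{I\ni x,\ \mathrm{level}(I)\ge k}(1+\sigma_{\alpha(I)}),\qquad J_k=\mathbb E\int u_\sigma'(x)\rho_k(x)\,dx,$$
with $\rho_{m+1}=1$. For almost every $x$ the factors are independent and nonnegative with mean one. Hence $|J_k|\le S\Lambda$.

On the interior of a probe $I$ of level $k$, the function $\rho_{k+1}$ is constant in $x$ and does not involve $\sigma_{\alpha(I)}$. Therefore
$$J_k-J_{k+1}=\sum_{\mathrm{level}(I)=k}\mathbb E\Big[\rho_{k+1}|_I\,\sigma_{\alpha(I)}\big(u_\sigma(I^+)-u_\sigma(I^-)\big)\Big]\ge\sum_{\mathrm{level}(I)=k}c_I .$$
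Sum over $k$. ∎

## III. SLAM Problem with Limited Range

### A. Available Measurements

The landmarks $p_1,\dots,p_n\in\mathbb R^3$ are fixed, and the pose obeys $\dot R=R[\Omega]_\times$ and $\dot P=RV$. The measurements are
$$\Omega_m=\Omega+b_\Omega,\qquad V_m=V+b_V+\nu_V,\qquad y_i=R^\top(p_i-P)+\nu_i,\quad i\in\mathcal V(t).$$
The biases $b_\Omega,b_V$ are constant. The noise may vary in time, subject to $\|\nu_i\|\le\epsilon$. As in [1], the IMU vectors are exact, so $R(t)$ is known.

The visible set $\mathcal V(t)$ is nonempty. It contains every landmark within distance $1/2$ of the robot and none beyond distance $3$. Landmarks are labeled, and landmark $i$ is first seen at time $t_i$.

An *observer* is any deterministic rule that computes $\hat R(t)\in\mathbb{SO}(3)$, $\hat P(t)$ and the estimates $\hat p_i(t)$ of the landmarks seen so far from the data on $[0,t]$. Its memory and computation are unrestricted.

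### B. Error Criteria

Following [1], put $\tilde R=\hat RR^\top$ and $e_i=\hat p_i-\hat Ry_i-\hat P$.

**Definition 1.** An observer *attains* $\xi$ with settling time $T_0$ if, for every $i$ and every $t\ge t_i+T_0$,
$$\|\tilde R(t)-\mathbf I_3\|\le\xi,\qquad \|e_i(t)\|\le\xi\ \text{ if } i\in\mathcal V(t),\tag{1}$$
$$\|\hat p_i(t)-\hat p_i(t_i+T_0)\|\le\xi.\tag{2}$$

A performance function with limit $\xi^\infty$, restarted at $t_i$, is below $2\xi^\infty$ after a fixed delay. Thus (1) is the steady-state part of systematic convergence. Condition (2) is the noisy counterpart of convergence of the map. Some such condition is needed, because $\hat R=R$ and $\hat p_i=\hat P+\hat Ry_i$ satisfy (1) with $\xi=0$ for any $\hat P$.

**Remark 1.** Two special cases admit a width independent of $n$. In both, take $\hat R=R$ and fix $\hat p_i=\hat P+Ry_i$ at time $t_i$. If $V$ is measured exactly, dead reckoning for $\hat P$ attains $2\epsilon$. If landmark $1$ is always visible, $\hat P=-Ry_1$ attains $4\epsilon$. The lower bounds below therefore need velocity error and limited range together.

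### C. Survey Routes

Let $G=\{0,\dots,L\}^2$ and $n=(L+1)^2$. Sites are *neighbors* if they are at distance one. A *route* is a finite sequence $z_0=z_1,z_2,\dots$ that covers $G$, with consecutive sites equal or neighbors. A site is *visited by step* $\tau$ if it equals $z_s$ for some $1\le s\le\tau$.

A *survey* of the route with step time $T>0$ is a trajectory, map and set of measurements with three properties.

- The landmarks are indexed by $G$, and $z\mapsto p_z-z$ is $\frac1{10}$-Lipschitz.
- During step $s$, which occupies $[(s-1)T,sT)$, the robot is within $\frac1{10}$ of the segment from $p_{z_{s-1}}$ to $p_{z_s}$.
- During that step it sees $z_s$ and the neighbors of $z_s$.

Visible landmarks are then within distance $2.3$, and all others are at distance at least $0.7$, as the sensor model requires. At least three non-collinear landmarks are always visible. The observer may know $n$, $\epsilon$, $T$ and the route.

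Write sites as $(x,h)$. The *lawnmower route* sweeps the rows $h=L,L-1,\dots,0$ in alternating directions. The *comb route*, for $L$ a power of two, does the same with one addition. After finishing a row $h=2^k$, the robot travels along that row and back. On the way it makes a round trip down to $h=0$ in each column whose abscissa is a multiple of $2^k$.

## IV. Limits of Systematic Convergence

### A. Hidden Deformations

Throughout this section, $0<\epsilon\le 1/(2\log_2n)$ and $\eta=\epsilon/10$. The true map will be a sum of small deformations of the grid. The sign of each is concealed until the observer has committed to some landmarks that it affects.

**Definition 2.** A *scheme* for a route consists of a unit vector $v\in\mathbb R^2$, finitely many functions $w_\alpha:\mathbb R^2\to\mathbb R$, and integer deadlines $\tau_\alpha\ge1$, such that

- **(H1)** $\sum_{\alpha:\,\tau_\alpha\ge s}|w_\alpha(z)-w_\alpha(z_s)|\le2$ for every step $s$ and neighbor $z$ of $z_s$;
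- **(H2)** $f_\sigma=\sum_\alpha\sigma_\alpha w_\alpha$ is $2\log_2n$-Lipschitz for all signs $\sigma$.

The scheme has *rank one* if there are $\Phi:G\to\mathbb R$ and $\beta_\alpha>0$ with $\sum_\alpha\beta_\alpha\le1$ such that $w_\alpha(z_s)=\beta_\alpha\Phi(z_s)$ whenever $s\le\tau_\alpha$.

**Lemma 2.** Given a scheme, there is for each $\sigma$ a survey with landmarks
$$p_z=z-\eta f_\sigma(z)v$$
whose data before time $sT$ depend only on the signs with $\tau_\alpha<s$. The surveys can be chosen in either of two ways.

(a) The attitude history is any prescribed one, both biases vanish, and $\|\nu_V\|\le\epsilon/T$.

(b) If the scheme has rank one and $T\ge6\max_s|\Phi(z_s)-\Phi(z_{s-1})|$, then $\nu_V=0$, $b_\Omega=0$, $\|b_V\|\le\epsilon$ and $\|\Omega\|\le4$.

*Proof.* By (H2), $p_z-z$ is $\frac1{10}$-Lipschitz. Let $p^s_z$ be $p_z$ with the terms having $\tau_\alpha\ge s$ deleted.

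In each step let $\mu(t)$ rise smoothly from $0$ to $1$, with $0\le\dot\mu\le2/T$ and $\dot\mu=0$ at both ends. For a function $F$ on $G$, write $\langle F\rangle=(1-\mu)F(z_{s-1})+\mu F(z_s)$ during step $s$. In both cases the attitude is independent of $\sigma$, and the landmark readings in step $s$ are
$$y_z=R^\top\big(p^s_z-\langle p^s\rangle\big).$$
These involve only signs with $\tau_\alpha<s$. By (H1), they differ from $R^\top(p_z-\langle p\rangle)$ by at most $4\eta$.

(a) Take $P=\langle p\rangle$ and report $V_m=R^\top\frac{d}{dt}\langle p^s\rangle$. By (H1), the velocity error is at most $4\eta/T$.

(b) Put $\phi=\langle\Phi\rangle-\Phi(z_0)$, held constant after the survey ends, so that $|\dot\phi|\le1/3$. Let $\mathbf e_1$ be the forward body axis. We first choose a yaw motion for which $\gamma(t)=\int_0^tR\,\mathbf e_1$ tracks $\phi v$.

Divide time into cycles of length $3$, and let $d\in[-1,1]$ be the increment of $\phi$ over a cycle. In that cycle the robot

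1. faces $v$ for time $(1+d)/2$;
2. makes a smooth half turn in time $1$, at rate at most $4$;
3. faces $-v$ for time $(1-d)/2$;
4. makes a second half turn with the same rate profile.

The contributions of the two half turns to $\gamma$ cancel, so $\gamma$ advances by $dv$. Hence $\gamma=\phi v$ at the ends of cycles. Every time is within $3/2$ of such an end, so $\|\gamma-\phi v\|\le2$ throughout.

Now set
$$b=\eta\sum_\alpha\sigma_\alpha\beta_\alpha,\qquad b_V=b\,\mathbf e_1,\qquad P=\langle p\rangle-b(\gamma-\phi v).$$
The last term has norm at most $2\eta\le\frac1{10}$, so the landmark noise is at most $6\eta\le\epsilon$. The noise-free velocity reading satisfies
$$RV_m=\dot P+b\dot\gamma=\frac d{dt}\langle p+b\Phi v\rangle,$$
where
$$p_z+b\Phi(z)v=z-\eta\sum_\alpha\sigma_\alpha\big(w_\alpha(z)-\beta_\alpha\Phi(z)\big)v .$$
At $z_{s-1}$ and $z_s$, every term with $\tau_\alpha\ge s$ vanishes. Thus $V_m$ in step $s$ involves only signs with $\tau_\alpha<s$. ∎

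**Lemma 3.** Let $T\ge2T_0$, and suppose an observer attains $\xi$ on all the surveys from one case of Lemma 2. Put
$$S=\lceil75\xi/\epsilon\rceil+30.\tag{3}$$
There are $S$-Lipschitz functions $u_\sigma$ on $\mathbb R^2$ with the following property. If sites $z^-,z^+$ are visited by step $\tau_\alpha$ and $\|z^\pm-I^\pm\|\le\delta$, then $I$ is a probe with index $\alpha$ and gain
$$c_I=w_\alpha(z^+)-w_\alpha(z^-)-2S\delta.\tag{4}$$

*Proof.* Let $s(z)\ge1$ be the first step with $z_s=z$, and put $t_z^*=(s(z)-\frac12)T$. Then $t_z^*\ge t_z+T_0$. Define
$$g_\sigma(z)=\frac{v^\top(\hat p_z(t^*_z)-z)}{\eta},\qquad u_\sigma(z)=g_\sigma(z)+f_\sigma(z)=\frac{v^\top(\hat p_z(t^*_z)-p_z)}{\eta}.$$

Let $z,z'$ be neighbors with $s(z')<s(z)$. At time $t_z^*$ both are visible and settled, and
$$(\hat p_z-p_z)-(\hat p_{z'}-p_{z'})=e_z-e_{z'}+(\tilde R-\mathbf I_3)(p_z-p_{z'})+\hat R(\nu_z-\nu_{z'}).$$
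By (1), the right side has norm at most $3.1\xi+2\epsilon$. By (2), $\hat p_{z'}$ moved by at most $2\xi$ between $t^*_{z'}$ and $t^*_z$. Hence
$$|u_\sigma(z)-u_\sigma(z')|\le51\xi/\epsilon+20\le S/\sqrt2.$$
So $u_\sigma$ is $S$-Lipschitz on $G$, and we extend it to the plane.

By Lemma 2 and causality, $g_\sigma(z^\pm)$ does not depend on $\sigma_\alpha$. Switching that sign therefore changes $u_\sigma(z^+)-u_\sigma(z^-)$ by exactly $2(w_\alpha(z^+)-w_\alpha(z^-))$. Replacing $z^\pm$ by $I^\pm$ costs at most $2S\delta$ for each value of the sign. ∎

### B. Constant Velocity Bias

**Theorem 1.** Let $n\ge n_0$, $0<\epsilon\le1/(2\log_2n)$ and $T\ge\max\{2T_0,n^{3/2}\}$. Suppose an observer attains $\xi$ on every survey of a given route with step time $T$, $\nu_V=0$, $b_\Omega=0$, $\|b_V\|\le\epsilon$ and $\|\Omega\|\le4$. Then

1. for the comb route, $\xi\ge c\,\epsilon\log n$;
2. for the lawnmower route, $\xi\ge c\,\epsilon\log n/\log\log n$.

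*Proof.* Define $S$ by (3), and use the following parameters.

| | Comb | Lawnmower |
|---|---|---|
| Scale $\ell_k$ | $2^k$ | $(16S)^k$ |
| Levels | $2\le k\le m$ | $1\le k\le m$ |
| Deadline $\tau_k$ | last step of the round trips from row $\ell_k$ | last step of row $\ell_{k-1}$ |
| Height $\delta_k$ | $0$ | $\ell_{k-1}$ |

In both cases $m$ is the largest integer with $2\ell_m\le L$. The deadlines decrease as $k$ increases. Take $v=(1,0)$. With sums running over the listed levels, define
$$\theta_j(x,h)=\max\{0,\ \operatorname{dist}(x,2\ell_j\mathbb Z)-h-1\},$$
$$w_k=\sum_{j\ge k}8^{k-j}\theta_j,\qquad\Phi=\sum_j8^{m+1-j}\theta_j,\qquad\beta_k=8^{k-m-1}.$$

*These form a scheme of rank one.* Let $j<k$. A site visited by step $\tau_k$ has $h\ge\ell_j$ or $x\in2\ell_j\mathbb Z$. Thus $\theta_j$ vanishes at that site and at its neighbors. It follows that $w_k(z_s)=\beta_k\Phi(z_s)$ for $s\le\tau_k$. Also $\sum_k\beta_k\le1/7$.

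Each $\theta_j$ changes by at most one between neighbors. Given a step $s$, let $k^*$ be the largest level with $\tau_{k^*}\ge s$. If there is none, (H1) is trivial. Otherwise only the $\theta_j$ with $j\ge k^*$ contribute, so the sum in (H1) is at most
$$\sum_{k\le k^*}\sum_{j\ge k^*}8^{k-j}\le(8/7)^2<2.$$
Each $w_k$ is $2$-Lipschitz and $m\le\log_2n$, which gives (H2). Finally, $\Phi$ changes between neighbors by at most $8^{m+1}/7\le n^{3/2}/7$. Hence Lemmas 2(b) and 3 apply.

*The probes.* Work on the segment $[0,2\ell_m]\times\{0\}$, of length $\Lambda=2\ell_m$. At level $k$ take the intervals $[2i\ell_k,(2i+1)\ell_k]$, all with index $k$. They satisfy conditions 1–3 of Lemma 1.

The sites $z^\pm$ at height $\delta_k$ above the endpoints are visited by step $\tau_k$. From $z^-$ to $z^+$, the function $\theta_k$ increases by $\ell_k-\delta_k-1$. The other terms of $w_k$ change by at most $\ell_k/7$ in total. So (4) gives, for both routes,
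$$c_I\ge\tfrac67\ell_k-1-(2S+1)\delta_k\ge\ell_k/2.\tag{5}$$
Each level contributes at least $\Lambda/4$ to the sum of gains. By Lemma 1 there are at most $8S$ levels.

For the comb this says $\log_2L-2\le8S$. For the lawnmower it gives $L<2(16S)^{8S+1}$, so $S\ge c\log n/\log\log n$. Both claims follow from (3) once $n\ge n_0$. ∎

Filters and smoothers that revise old landmarks need not satisfy (2). The same example measures how much revision they need.

**Corollary 1.** Consider the comb surveys of Theorem 1. Suppose an observer satisfies (2) with $\Delta$ in place of $\xi$. Suppose also that, at the end of the survey, the errors $\hat p_z-p_z$ of neighboring landmarks differ by at most $\xi$ in norm. Then
$$4+160\Delta/\epsilon\ \ge\ 2^{-1-240\xi/\epsilon}\,L .$$
In particular, $\xi=O(\epsilon)$ requires $\Delta=\Omega(\epsilon\sqrt n)$.

*Proof.* Use the comb scheme, and let $u_\sigma(z)$ be the final value of $v^\top(\hat p_z-p_z)/\eta$. It is $15\xi/\epsilon$-Lipschitz and differs from $g_\sigma+f_\sigma$ by at most $20\Delta/\epsilon$. The gain in (5) becomes $\ell_k/2-40\Delta/\epsilon$.

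This is at least $\ell_k/4$ on the levels with $\ell_k\ge B:=4+160\Delta/\epsilon$. There are at least $\log_2(L/B)-1$ such levels, each contributing $L/8$. Lemma 1 bounds their number by $240\xi/\epsilon$. ∎

### C. Arbitrary Routes

One might hope that a different order of exploration, such as a spiral or a space-filling curve, restores a constant width. The next theorem rules this out in the presence of velocity noise.

**Theorem 2.** Let $n\ge n_0$, $0<\epsilon\le1/(2\log_2n)$ and $T\ge2T_0$. Fix any route and any attitude history. Suppose an observer attains $\xi$ on every survey with this route and attitude, step time $T$, zero biases and $\|\nu_V\|\le\epsilon/T$. Then
$$\xi\ge c\,\epsilon\sqrt{\frac{\log n}{\log\log n}}.$$

*Proof.* Define $S$ by (3), and put $M=100S$, $q=3600S$ and $\ell_k=q^k$. Let $m$ be the largest integer with $\Lambda:=q^{m+1}\le L/4$. We will show that
$$m\le CS^2.\tag{6}$$
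Since $L<4q^{m+2}$, this gives $\log n\le CS^2\log S$, and the theorem follows from (3). We may assume $m\ge1$.

*Step 1: good segments.* Fix $1\le k\le m$. For a point $a\in[0,L]^2$, let $\chi_k(a)$ be the least $s\ge0$ with $\|z_s-a\|\le6\ell_{k-1}$.

For a segment $J\subset[0,L]^2$ of length $\ell_k/3$, let $\tau(J)$ be the largest integer such that $\chi_k\ge\tau(J)$ on at least half of $J$ by length. Some point of $J$ then has $\chi_k\le\tau(J)$. Moreover $\tau(J)\ge1$, because $12\ell_{k-1}<\ell_k/6$.

The *extensions* of $J$ are the two collinear segments of the same length adjoining it. Call $J$ *good* if each extension contains a point within distance
$$6\ell_{k-1}+\frac{2\pi\ell_k}{3M}$$
of a site visited by step $\tau(J)$.

Every regular $M$-gon in $[0,L]^2$ with side $\ell_k/3$ has a good side. Indeed, take the side $J$ with the largest $\tau(J)$. Each adjacent side contains a point with $\chi_k\le\tau(J)$. Rotation through $2\pi/M$ about the common vertex carries that point onto an extension of $J$.

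*Step 2: a line with many good segments.* Let $\mathcal D(r)$ be the disc of radius $r$ about the center of the square. Draw the polygon with uniform orientation and independent center uniform in $\mathcal D(L/16)$. Its circumradius is at most $M\ell_k/12\le L/16$. Each side has uniform direction. Given that direction, its midpoint is uniform on a disc of radius $L/16$ contained in $\mathcal D(L/8)$.

Now draw a segment $\mathcal L$ of length $\Lambda$, with uniform direction and independent midpoint uniform in $\mathcal D(L/4)$. For each $k$, cut it into *cells* of length $\ell_k$. Given the direction, the midpoint of any cell is uniform on a disc of radius $L/4$ containing $\mathcal D(L/8)$.

Comparing densities, a given side of the polygon is at most $16$ times as likely to be good as the middle third of a given cell. One of the $M$ sides is always good. Hence each middle third is good with probability at least $1/(16M)$.

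Call a cell good if its middle third is good. Fix $\mathcal L$ so that the good cells, over all $m$ levels, have total length at least $m\Lambda/(16M)$. On each level, pair the good cells consecutively from left to right. At most one is left over, and its length is at most $\Lambda/q\le\Lambda/(32M)$. The paired cells therefore have total length at least
$$m\Lambda/(32M).\tag{7}$$

*Step 3: the scheme.* Let $v$ be the direction of $\mathcal L$, and let $(x,h)$ now denote coordinates along and across it, measured from its left end. For a pair $\alpha$ of level $k$, name the two middle thirds $J,J'$ so that $\tau(J)\le\tau(J')$, and put $\tau_\alpha=\tau(J)$.

Choose $U\subset J$ and $U'\subset J'$, each of measure $\ell_k/6$, on which $\chi_k\ge\tau_\alpha$. Define
$$w_\alpha(x,h)=\psi(|h|/\ell_k)\int_{-\infty}^x(\mathbf 1_U-\mathbf 1_{U'}),$$
where $\psi$ equals $1$ on $[0,1]$, decreases linearly to $0$ on $[1,2]$, and then stays zero.

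Each $w_\alpha$ is $2$-Lipschitz. Those of one level are supported in disjoint strips perpendicular to $\mathcal L$. This proves (H2), and shows that one level contributes at most $2$ to the sum in (H1).

To prove (H1), let $z$ be a neighbor of $z_s$, and let $\alpha$ be a pair of level $k$ with $\tau_\alpha\ge s$.

- If $|h(z_s)|>3\ell_k$, then $w_\alpha$ vanishes at both sites.
- If $|h(z_s)|\le3\ell_{k-1}$, then $\psi=1$ at both sites. A point of $\mathcal L$ with abscissa between theirs is within $3\ell_{k-1}+2\le6\ell_{k-1}$ of $z_{s-1}$. It therefore has $\chi_k<\tau_\alpha$ and lies outside $U\cup U'$. Hence $w_\alpha(z)=w_\alpha(z_s)$.

Only a level with $3\ell_{k-1}<|h(z_s)|\le3\ell_k$ can contribute, and there is at most one. Thus Lemmas 2(a) and 3 apply.

*Step 4: the probes.* For each pair $\alpha$, goodness of $J$ supplies a point in each outer third of its cell, and two nearby sites $z^\pm$ visited by step $\tau_\alpha$. Move each point to a nearest multiple of $\ell_{k-1}$. It stays in its third because $3$ divides $q$. This gives an interval $I\supset J$ inside the cell, with
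$$\|z^\pm-I^\pm\|\le\delta:=7\ell_{k-1}+\frac{2\pi\ell_k}{3M}\le\frac{\ell_k}{36S}.$$
Since $w_\alpha(I^+)-w_\alpha(I^-)=\ell_k/6$, formula (4) yields
$$c_I\ge\ell_k/6-(2S+4)\delta\ge\ell_k/12.$$

A probe of level $k$ lies in one cell of length $\ell_k$ and is a union of intervals of the subdivision of length $\ell_{k-1}$. Each pair has its own index. So the conditions of Lemma 1 hold. With (7), that lemma gives $m\Lambda/(768M)\le2S\Lambda$, which is (6). ∎

## V. Nonlinear Observer Design

Let $\mathcal G_t$ be the graph on the landmarks seen by time $t$, in which two landmarks are joined if they have been visible simultaneously by that time. The following assumption excludes the closing of long loops.

**Assumption 1.** There is a known $K\ge1$ such that, for every $t$, any two vertices $i,j$ of $\mathcal G_t$ are connected by a path with at most $K(1+\|p_i-p_j\|)$ edges.

**Proposition 1.** All lawnmower and comb surveys satisfy Assumption 1 with $K=10$.

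*Proof.* During the first sweep the visited sites form a segment. Afterward, let $r$ be the lowest fully swept row. The visited set contains all rows $h\ge r$, and contains every site above any of its sites. Below row $r-1$ it meets only columns that are at least $r$ apart.

Two visited sites $z,z'$ can therefore be joined through visited sites in at most $3\|z-z'\|_1+2$ moves. If they share a column, move vertically. Otherwise go up to row $r$, or to the higher site's row if that is higher, then across and down.

Neighboring visited sites are joined in $\mathcal G_t$, and every seen landmark is a visited site or is joined to a neighboring one. Two seen landmarks $z,z'$ are thus connected by at most
$$3\|z-z'\|_1+10\le10(1+\|p_z-p_{z'}\|)$$
edges. ∎

Number the landmarks in order of first sighting. Put $\kappa=2K\epsilon$ and $m=\lceil\log_2(12n)\rceil$, and define
$$\lambda_k=32\kappa k,\qquad a_k=2^{m-k}\kappa,\qquad r_k=2^{m-k-4},\qquad 0\le k\le m.$$
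The observer keeps $m+1$ maps, of which the last is its output. Each map halves the additive error of the previous one and slightly increases its slope.

**Algorithm 1.** For each edge of $\mathcal G_t$, store one simultaneous reading $R(y_i-y_j)$. When landmark $i$ is first seen:

1. For each $j<i$, sum the stored readings along a shortest path to obtain an estimate $Y_{ij}$ of $p_i-p_j$. Put $\hat d_{ij}=1+\|Y_{ij}\|$.
2. Set $g_i^0=Y_{i1}$, with $g_1^0=0$.
3. For $k=1,\dots,m$, let $g_i^k$ be the point closest to $g_i^{k-1}$ in the box
$$\bigcap_{j<i,\ \hat d_{ij}\le r_k}\Big\{g\in\mathbb R^3:\ \|g-g_j^k-Y_{ij}\|_\infty\le(\lambda_k-2\kappa)\hat d_{ij}+a_k\Big\}.$$
If no $j$ qualifies, the box is $\mathbb R^3$.
4. Fix $\hat p_i=g_i^m$ permanently.

At every time, output $\hat R=R$, and let $\hat P$ be the average of $\hat p_j-Ry_j$ over $j\in\mathcal V(t)$.

**Theorem 3.** Let Assumption 1 hold, and let $64K\epsilon m\le1$. For any landmarks in $\mathbb R^3$ and any velocity errors, Algorithm 1 is well defined and attains
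$$\xi=10^3K\epsilon\,\lceil\log_2(12n)\rceil$$
with zero settling time.

*Proof.* Define a metric by $d_{ii}=0$ and $d_{ij}=1+\|p_i-p_j\|$ for $i\ne j$. Edges of $\mathcal G_t$ have length at most $6$, so $d_{ij}\le6n$. Each stored reading has error at most $2\epsilon$. Hence
$$\|Y_{ij}-(p_i-p_j)\|\le\kappa d_{ij},\qquad|\hat d_{ij}-d_{ij}|\le\kappa d_{ij}.\tag{8}$$
The hypothesis gives $\lambda_k\le1$ and $d_{ij}/2\le\hat d_{ij}\le2d_{ij}$.

Step 3 acts on each coordinate separately. Fix a coordinate, and let $u_i^k$ be that coordinate of $g_i^k-p_i$. We prove by induction on $k$ that
$$|u_i^k-u_j^k|\le\lambda_kd_{ij}+a_k\qquad\text{for all }i,j.\tag{9}$$
For $k=0$, (8) bounds the left side by $12\kappa n\le a_0$.

Let $k\ge1$. We prove (9) by a second induction on the number of landmarks, together with the following statement. For each $i$ there are $l,l'\le i$ with
$$u_{l'}^{k-1}+\lambda_{k-1}d_{il'}\ \le\ u_i^k\ \le\ u_l^{k-1}-\lambda_{k-1}d_{il}.\tag{10}$$
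Assume (9) and (10) for the landmarks before $i$. By (8), the constraint indexed by $j$ confines $u_i^k$ to an interval $I_j$. This interval contains the interval with center $u_j^k$ and radius
$$(\lambda_k-4\kappa)d_{ij}+a_k,\tag{11}$$
and is contained in the one with the same center and radius $\lambda_kd_{ij}+a_k$.

*The box is nonempty.* If $j$ and $j'$ both qualify, then $d_{ij},d_{ij'}\le2r_k$. Therefore $4\kappa(d_{ij}+d_{ij'})\le16\kappa r_k=a_k$, and
$$|u_j^k-u_{j'}^k|\le\lambda_k(d_{ij}+d_{ij'})+a_k\le(\lambda_k-4\kappa)(d_{ij}+d_{ij'})+2a_k.$$
By (11), $I_j$ meets $I_{j'}$. Finitely many pairwise intersecting intervals have a common point.

*Statement (10) holds for $i$.* If $u_i^k\le u_i^{k-1}$, the upper bound holds with $l=i$. Otherwise $u_i^k$ is the left endpoint of some $I_j$. Then (11) gives $u_i^k\le u_j^k-\lambda_{k-1}d_{ij}$. Apply (10) to $j$ and use the triangle inequality. The lower bound is symmetric.

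*Statement (9) holds for $i$ and $j<i$.* If $\hat d_{ij}\le r_k$, it follows from $u_i^k\in I_j$. Otherwise $d_{ij}\ge r_k/2=a_k/(32\kappa)$. Take $l$ from (10) for $i$, and $l'$ from (10) for $j$. Then (9) at level $k-1$ gives
$$u_i^k-u_j^k\le\lambda_{k-1}(d_{ll'}-d_{il}-d_{jl'})+a_{k-1}\le\lambda_{k-1}d_{ij}+2a_k\le\lambda_kd_{ij}+a_k.$$
Exchanging the roles of $i$ and $j$ completes both inductions.

At level $m$, (9) gives $|u_i^m-u_j^m|\le33\kappa m\,d_{ij}$. Simultaneously visible landmarks have $d_{ij}\le7$. Their error vectors $\hat p_i-p_i$ and $\hat p_j-p_j$ therefore differ by at most $231\sqrt3\,\kappa m\le801K\epsilon m$. The innovation $e_i$ is an average of such differences, plus noise of norm at most $2\epsilon$. This proves (1), and (2) holds because no estimate moves. ∎

Theorem 1, Proposition 1 and Theorem 3 combine as follows.

**Corollary 2.** Under the hypotheses of Theorem 1, with $\epsilon\log n$ below a sufficiently small absolute constant, the optimal width on the comb route is $\Theta(\epsilon\log n)$. On the lawnmower route, Algorithm 1 is optimal within a factor $O(\log\log n)$.

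**Remark 2.** Algorithm 1 neither uses the velocity measurements nor estimates their bias. On the comb surveys, a noise-free velocity sensor with an unknown constant bias therefore improves the worst-case width by at most a constant factor. If the bias were known, Remark 1 would give $2\epsilon$.

## VI. Conclusion

The freely chosen steady-state bound of [1] does not extend to noisy landmarks of limited visibility when the map must hold still, even with exact attitude. For deterministic observers and small $\epsilon\log n$, the optimal worst-case width is $\Theta(\epsilon\log n)$ over missions without long loop closures. A constant velocity bias is enough to force it on a slow survey. With small velocity noise, the width divided by $\epsilon$ grows without bound for every planned coverage of a grid.

The lower bounds are asymptotic. Their constants are too small to give useful numbers for maps of practical size, and they rely on adversarial, time-varying landmark noise. The optimal width for the best planned route remains open between the orders $\epsilon\sqrt{\log n/\log\log n}$ and $\epsilon\log n$. Routes chosen by feedback are not covered.
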